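\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{microtype}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\card}[1]{\lvert #1\rvert}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\one}{\mathbf{1}}

\title{Concave-Order Extremality for LRU Caching\\ and the Fill--Holst Conjecture}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For a catalog of $N$ items, let $D$ denote the LRU stack depth of a request,
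or equivalently its move-to-front search cost.  Fill and Holst conjectured that
under independent requests every tail probability of $D$ is Schur-concave in
the popularity vector.  This is false, although Long recently proved it along
rays from the uniform vector.  We prove that the conjecture holds in every
majorization direction when the usual stochastic order is replaced by the
increasing concave order.  More strongly, $\E g(D)$ is a concave function of
the popularity vector for every nondecreasing concave cost $g$.  The same
costs obey a dynamic extremal principle: among all stationary Cox request
processes with given mean rates, the independent reference model has the
largest expected cost.  For nonconstant $g$, equality holds only if relative
popularity does not vary.  Thus both skew and time-varying popularity reduce
the area under every initial segment of the LRU miss curve.  The inequalities
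are exact for each $N$.  Each of the two principles, concavity and Cox
extremality, holds for all $N$ only if $g$ is nondecreasing and concave.  For
fixed $N$, a sum-of-squares formula for the Hessian determines all costs whose
expectation is concave.  At a single cache capacity, both comparisons can fail.
\end{abstract}

\section{Introduction}

The depth of a request is one plus the number of distinct items requested
since the previous request for the same item.  It is the position at which the
move-to-front rule finds the item, and an LRU cache of capacity $C$ misses
precisely when the depth exceeds $C$.  In the independent reference model
(IRM), requests are drawn independently from a popularity vector $p$.  We
write $D$ for the stationary depth and $M_C(p)=\Pp_p(D>C)$ for the miss
probability.  Real request streams depart from uniform independent sampling in
two ways: some items are more popular than others, and popularity changes over
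time.  Both are forms of locality, and both are expected to help LRU.

For unequal popularity, this expectation was made precise by Fill and Holst
\cite{FillHolst1996}.  They proved that $\E_pD$ is Schur-concave in $p$ and
conjectured the same for every $M_C$.  Hildebrand \cite{Hildebrand1999}
refuted the conjecture while verifying some of its consequences.  Vanichpun
and Makowski \cite{VanichpunMakowski2004} also exhibited the failure for LRU,
in contrast with FIFO and random replacement \cite{BergTowsley1993}.  Long
\cite{Long2026} recently recovered the conjecture in one family of directions:
each $M_C$ decreases strictly along rays leaving the uniform vector.

For time-varying popularity, the expectation is that the IRM with the same
average rates is pessimistic.  This is observed when measured traces are
shuffled \cite{Traverso2013}, and it has been studied through
characteristic-time approximations \cite{Garetto2016}.  Jelenkovi\'c and
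Radovanovi\'c \cite{JelenkovicRadovanovic2004} proved that, for Zipf-like
popularity and semi-Markov modulation, the miss probability of a large cache
is asymptotic to its IRM value.  Exact results include the mean search cost for
Markov requests \cite{LamLeungSiu1984} and working-set comparisons under
dependence orderings \cite{Vanichpun2005}.  At a prescribed capacity the
expectation is again false; Section~\ref{sec:not-first} gives an example.

We show that both expectations are correct in second-order stochastic
dominance.  Let $g$ be nondecreasing and concave.  Then $p\mapsto\E_pg(D)$ is
concave, and hence Schur-concave.  Moreover, if requests are conditionally
Poisson with arbitrary stationary intensities of mean $p$, then the expected
cost of a request is at most $\E_pg(D)$.  The intensities may be correlated in
any way across items and across time, and a finite-horizon version needs no
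stationarity.  Concave costs include the truncated area under the miss curve,
\[
        \E_p\min(D-1,m)=M_1(p)+\cdots+M_m(p),
\]
the costs $D^\alpha$ with $0<\alpha\le1$, and the cost $\log D$ that governs
move-to-front coding \cite{BSTW1986}.  To our knowledge neither comparison was
known for general concave costs.  The results complement Long's theorem and do
not imply it: he treats all monotone costs in radial directions, while we treat
concave costs in all majorization directions and under time variation.

The proof follows one item at a time and measures time by that item's
integrated intensity.  On this clock its requests have exponential gaps,
whatever the intensities are.  The expected cost of a gap is a concave
function of the intensity that the other items accumulate during it.  Jensen's
inequality then shows that the integrated intensity path may be replaced by a
straight line, which is the IRM.  The concavity used here is the
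Poisson-rounding lemma of Dughmi, Roughgarden and Yan \cite{DRY2011}, from
mechanism design, in a slightly sharpened form.  The conclusion is analogous
to Rolski's comparison of Cox and Poisson input for queues \cite{Rolski1981}.
Summing over items produces an additional cancellation, which gives a
sum-of-squares formula for the Hessian.  That formula was suggested by the
pair-square identities in \cite{Long2026}.

After proving the main theorems, we apply them to arbitrary request sequences
and show why concavity of the cost cannot be dropped.  An appendix extends the
extremal principle to streams that are burstier than Poisson.

\section{Setup and main results}

Let $N\ge2$ and $[N]=\{1,\ldots,N\}$.  Write $\Delta_N$ for the probability
simplex and $\Delta_N^\circ$ for its interior.  For $\nu\in[0,\infty)^N$, put
$\card\nu=\sum_i\nu_i$, and let $\norm\nu$ be the Euclidean norm.

A \emph{cost} is a function $g:[N]\to\R$, normalized by $g(1)=0$.  Define
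\[
        w_C=g(C+1)-g(C)\quad(1\le C<N),\qquad w_C=0\quad(C\ge N),
\]
and
\[
        \alpha_C=(N-C)w_C,\qquad \beta_C=(N-C)(N-C+1)w_C .
\]
Throughout, a \emph{concave cost} is one that is both nondecreasing and
concave, so that $w_1\ge\cdots\ge w_N=0$.  Two weaker conditions will appear:
\begin{align}
        \alpha_1\ge\alpha_2\ge\cdots\ge\alpha_N&=0,\tag{A}\label{eq:A}\\
        \beta_1\ge\beta_2\ge\cdots\ge\beta_N&=0.\tag{B}\label{eq:B}
\end{align}
Every concave cost satisfies \eqref{eq:A}, and \eqref{eq:A} implies
\eqref{eq:B}.

For a vector $\nu$ of positive request rates, let
\[
        \Phi_i(\nu)=\nu_i\,\E_{\nu/\card\nu}
        \bigl[g(D)\mid i\text{ is requested}\bigr],
        \qquad
        \Phi(\nu)=\sum_{i=1}^N\Phi_i(\nu).
\]
These functions are homogeneous of degree one, and they extend continuously to
$[0,\infty)^N$ by Lemma~\ref{lem:perspective}.  On the simplex,
\begin{equation}\label{eq:Phi-tail}
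        \Phi(p)=\E_pg(D)=\sum_{C=1}^{N-1}w_CM_C(p),
        \qquad M_1(p)=1-\norm p^2 .
\end{equation}

A \emph{Cox source} is specified by a jointly measurable random function
$\lambda(t)\in[0,\infty)^N$ whose mean is locally integrable.  Given
$\lambda$, the requests for the $N$ items form independent Poisson processes
with intensities $\lambda_1(t),\ldots,\lambda_N(t)$.  Deterministic, periodic,
Markov-modulated and shot-noise intensities are all allowed.  For a source on
$[0,T]$, a request is a \emph{repeat} if its item was requested earlier in
$[0,T]$.  A repeat of depth $d$ costs $g(d)$.  All but at most $N$ requests are
repeats.

\begin{theorem}[Extremality of independent requests]\label{thm:cox}
Suppose that $g$ satisfies \eqref{eq:A}; for example, let $g$ be a concave
cost.  Consider any Cox source on $[0,T]$, and let
$\bar n=\E\int_0^T\lambda(t)\dd t$ be its vector of expected request counts.
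Then, for every item $i$,
\begin{equation}\label{eq:cox}
        \E\bigl[\text{total cost of the repeats of }i\bigr]\le\Phi_i(\bar n).
\end{equation}
Conversely, if \eqref{eq:cox} holds for all $T$, all Cox sources and all $i$,
then $g$ satisfies \eqref{eq:A}.
\end{theorem}

Suppose now that $\lambda$ is stationary on $\R$, with time scaled so that
$\E\card{\lambda(0)}=1$.  Almost surely every request has an earlier request
for the same item.  Let $D^\lambda$ be the depth of a typical request, so that
$\Pp(D^\lambda=d)$ is the expected number of requests of depth $d$ in $(0,1]$.
Put $M_C^\lambda=\Pp(D^\lambda>C)$.

\begin{theorem}[The IRM is the unique worst case among Cox sources]\label{thm:stationary}
Let $\lambda$ be stationary with $\E\lambda(0)=p\in\Delta_N^\circ$, and let
$g$ be a nonconstant concave cost.  Then
\[
        \E g(D^\lambda)\le\E_pg(D),
\]
with equality if and only if, almost surely,
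$\lambda(t)=\card{\lambda(t)}\,p$ for almost every $t$.  In particular,
$\sum_{C\le m}M_C^\lambda\le\sum_{C\le m}M_C(p)$ for every $1\le m<N$.
\end{theorem}

In the equality case only the total intensity varies, and the sequence of
requested items is i.i.d.  We turn next to the dependence on $p$ within the
IRM.

\begin{theorem}[Concavity in the popularity vector]\label{thm:concave}
The function $p\mapsto\E_pg(D)$ is concave on $\Delta_N$ if and only if $g$
satisfies \eqref{eq:B}.
\end{theorem}

Recall that $q$ \emph{majorizes} $p$ if $p$ is a convex combination of
permutations of $q$ \cite{MarshallOlkinArnold2011}.

\begin{corollary}[The Fill--Holst conjecture in the increasing concave order]\label{cor:FH}
Let $p,q\in\Delta_N$, and suppose that $q$ majorizes $p$.  Then
$\E_qg(D)\le\E_pg(D)$ whenever $g$ satisfies \eqref{eq:B}.  For every concave
cost,
\begin{equation}\label{eq:FH}
        \E_pg(D)-\E_qg(D)\ge\frac{2w_1}{N}\bigl(\norm q^2-\norm p^2\bigr).
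\end{equation}
In particular, $M_1+\cdots+M_m$ is strictly Schur-concave for every
$1\le m<N$.
\end{corollary}

\begin{proof}
Under \eqref{eq:B}, $\Phi$ is symmetric and concave, so the first assertion is
Jensen's inequality.  If $g$ is a concave cost, replace $w_1$ by
$(1-2/N)w_1$ and leave the other increments unchanged.  The new cost satisfies
\eqref{eq:B}, because its value of $\beta_1$ is $(N-1)(N-2)w_1\ge\beta_2$.  By
\eqref{eq:Phi-tail}, the removed part has expectation
$(2w_1/N)(1-\norm p^2)$.  This proves \eqref{eq:FH}.  Finally, take
$g(d)=\min(d-1,m)$, and note that $\norm q>\norm p$ unless $p$ is a
permutation of $q$.
\end{proof}

\begin{corollary}[Characterization of concave costs]\label{cor:equivalence}
For $g:\{1,2,\ldots\}\to\R$, the following are equivalent.
\begin{enumerate}
\item[(i)] The function $g$ is nondecreasing and concave.
\item[(ii)] For every $N$ and every stationary Cox source with mean
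$p\in\Delta_N^\circ$, one has $\E g(D^\lambda)\le\E_pg(D)$.
\item[(iii)] For every $N$, the function $p\mapsto\E_pg(D)$ is concave on
$\Delta_N$.
\end{enumerate}
\end{corollary}

\begin{proof}
Subtracting a constant, assume $g(1)=0$.  Theorem~\ref{thm:stationary} shows
that (i) implies (ii).  Applying (ii) to a random intensity that is constant in
time and takes two values in $\Delta_N^\circ$ gives (iii).  If (iii) holds,
Theorem~\ref{thm:concave} gives $w_C\ge0$ and
$(N-C+1)w_C\ge(N-C-1)w_{C+1}$ for all $N\ge C+2$.  Letting $N\to\infty$ gives
(i).
\end{proof}

Theorem~\ref{thm:concave} will be read off from an exact formula.  Fix
$\nu\in(0,\infty)^N$ and a direction $a\in\R^N$, and put
\[
        m_{ij}=\nu_ia_j-\nu_ja_i .
\]
For nonempty $U\subseteq[N]$, define
\begin{gather*}
        \kappa_U=\int_0^\infty t^2\prod_{j\in U}e^{-\nu_jt}
        \prod_{j\notin U}(1-e^{-\nu_jt})\dd t>0,\\
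        X_U=\sum_{i\in U}\Bigl(\sum_{j\in U}m_{ij}\Bigr)^2,
        \qquad
        Y_U=\sum_{\substack{i<j<k\\ i,j,k\in U}}(m_{ij}+m_{jk}+m_{ki})^2 .
\end{gather*}

\begin{theorem}[Sum-of-squares Hessian formula]\label{thm:hessian}
For every cost $g$, the second derivative of $\Phi$ in the direction $a$ is
given by
\begin{equation}\label{eq:hessian}
        -\partial_a^2\Phi(\nu)
        =\sum_{\substack{U\subseteq[N]\\ \card U\ge2}}\kappa_U
        \left(\frac{\beta_C-\beta_{C+1}}{r(r-1)}\,X_U
              +\frac{2w_{C+1}}{r}\,Y_U\right),
\end{equation}
where in each summand $r=\card U$ and $C=N-r+1$.
\end{theorem}

\section{A Poisson-set formula for the cost}

Fix an item $i$.  For $z\in[0,\infty)^N$, let $S_i(z)$ be the random subset of
$[N]\setminus\{i\}$ that contains each $j\ne i$ independently with probability
$1-e^{-z_j}$.  Define
\[
        R_i(z)=\E g\bigl(1+\card{S_i(z)}\bigr),
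        \qquad
        \Psi_i(z)=\int_0^\infty e^{-x}R_i(xz)\dd x .
\]
Neither function depends on $z_i$, and both vanish at $z=0$.  Since $R_i$ is a
polynomial in the variables $e^{-z_j}$, each of its derivatives is bounded on
the orthant.  This justifies differentiation under the integral sign below.

\begin{lemma}[Perspective formula]\label{lem:perspective}
For $\nu\in(0,\infty)^N$,
\begin{equation}\label{eq:perspective}
        \Phi_i(\nu)=\nu_i\Psi_i(\nu/\nu_i).
\end{equation}
This function extends continuously to $[0,\infty)^N$, with value zero when
$\nu_i=0$.
\end{lemma}

\begin{proof}
Generate the IRM from independent Poisson streams of rates $\nu_j$, as in
\cite{FillHolst1996}.  At a request for $i$, the time since the previous
request for $i$ is exponential with rate $\nu_i$.  Given that this time is
$t$, the set of items requested in between has the law of $S_i(t\nu)$.  Hence
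\[
        \Phi_i(\nu)=\nu_i\int_0^\infty\nu_ie^{-\nu_it}R_i(t\nu)\dd t .
\]
Substitute $x=\nu_it$.  The extension exists because $\Psi_i$ is bounded and
continuous.
\end{proof}

The next computation is the discrete-Hessian identity of
\cite[Section~4.3]{DRY2011}, specialized to functions of cardinality.

\begin{lemma}[Hessian of a gap]\label{lem:gap}
Write $S=S_i(z)$, $V=[N]\setminus(S\cup\{i\})$ and $C=\card S+1$.  Then
\begin{equation}\label{eq:gap}
        \partial_a^2R_i(z)
        =\E\Bigl[(w_{C+1}-w_C)\Bigl(\sum_{j\in V}a_j\Bigr)^2
                 -w_{C+1}\sum_{j\in V}a_j^2\Bigr].
\end{equation}
\end{lemma}

\begin{proof}
For any set function $f$ and any $j\ne i$,
\[
        \frac{\partial}{\partial z_j}\E f(S)
        =e^{-z_j}\E\bigl[f(S\cup\{j\})-f(S\setminus\{j\})\bigr]
        =\E\bigl[f(S\cup\{j\})-f(S)\bigr].
\]
Applying this twice with $f(S)=g(1+\card S)$ gives, for $j,k\ne i$,
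\[
        \frac{\partial^2R_i}{\partial z_j\partial z_k}
        =\E\bigl[f(S\cup\{j,k\})-f(S\cup\{j\})-f(S\cup\{k\})+f(S)\bigr].
\]
The expression in brackets vanishes unless $j,k\in V$.  In that case it equals
$w_{C+1}-w_C$ if $j\ne k$, and $-w_C$ if $j=k$.  Multiply by $a_ja_k$ and sum.
\end{proof}

\begin{lemma}[Concavity for one item]\label{lem:item}
Under \eqref{eq:A}, the functions $R_i$ and $\Psi_i$ are coordinatewise
nondecreasing and concave on $[0,\infty)^N$, and $\Phi_i$ is concave on
$[0,\infty)^N$.
\end{lemma}

\begin{proof}
Condition \eqref{eq:A} gives $w_C\ge0$, so $R_i$ is nondecreasing.  In
\eqref{eq:gap} we have $\card V=N-C$.  If $V$ is nonempty, the Cauchy--Schwarz
inequality bounds the expression in brackets above by
\[
        \Bigl(w_{C+1}-w_C-\frac{w_{C+1}}{N-C}\Bigr)\Bigl(\sum_{j\in V}a_j\Bigr)^2
        =-\frac{\alpha_C-\alpha_{C+1}}{N-C}\Bigl(\sum_{j\in V}a_j\Bigr)^2\le0 .
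\]
Thus $R_i$ is concave.  Both properties pass to $\Psi_i$ by integration.  By
\eqref{eq:perspective}, $\Phi_i$ is the perspective of a concave function, so
it is concave where $\nu_i>0$.  Continuity covers the boundary.
\end{proof}

\section{Straightening the intensity path}\label{sec:straighten}

We now prove \eqref{eq:cox}.  The converse part of Theorem~\ref{thm:cox} is
proved in Section~\ref{sec:squares}.

First let $\lambda$ be deterministic, and put
\[
        \Lambda(t)=\int_0^t\lambda(s)\dd s,\qquad n=\Lambda(T),\qquad L=n_i .
\]
If $L=0$, item $i$ is never requested and there is nothing to prove.  Otherwise
define, for $0<y\le L$,
\[
        \tau(y)=\min\{t:\Lambda_i(t)\ge y\},\qquad \gamma(y)=\Lambda(\tau(y)).
\]
The map $\tau$ is strictly increasing and carries Lebesgue measure on $(0,L]$
to $\lambda_i(t)\dd t$.  We may therefore take the requests for $i$ to be the
images under $\tau$ of a rate-one Poisson process on $(0,L]$.  Each coordinate
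$\gamma_j$ is nondecreasing, with values in $[0,n_j]$.

Repeats of $i$ correspond to pairs $y<y+x$ of consecutive points of this
process.  By the bivariate Mecke formula \cite[Chapter~4]{LastPenrose2018},
such pairs have intensity $e^{-x}\dd y\dd x$.  The other streams are
independent of the stream of $i$.  Hence the set of items requested between
$\tau(y)$ and $\tau(y+x)$ has the law of $S_i(\gamma(y+x)-\gamma(y))$, and the
expected cost of the repeats of $i$ is
\begin{equation}\label{eq:exact-cost}
        \int_0^Le^{-x}\int_0^{L-x}R_i\bigl(\gamma(y+x)-\gamma(y)\bigr)\dd y\dd x .
\end{equation}

Fix $x\in(0,L)$.  The increments of $\gamma$ telescope, giving the
coordinatewise bound
\[
        \int_0^{L-x}\bigl(\gamma(y+x)-\gamma(y)\bigr)\dd y
        =\int_{L-x}^L\gamma(y)\dd y-\int_0^x\gamma(y)\dd y\le xn .
\]
Extend the increment by the zero vector for $L-x<y\le L$.  This does not change
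the inner integral in \eqref{eq:exact-cost}, because $R_i(0)=0$.  Jensen's
inequality on $(0,L]$, together with the monotonicity of $R_i$, now gives
\begin{equation}\label{eq:jensen}
        \int_0^{L-x}R_i\bigl(\gamma(y+x)-\gamma(y)\bigr)\dd y\le L\,R_i(xn/L).
\end{equation}
Since $R_i\ge0$, the quantity \eqref{eq:exact-cost} is at most
\[
        L\int_0^\infty e^{-x}R_i(xn/L)\dd x=\Phi_i(n).
\]

For a random intensity, condition on $\lambda$.  The expected cost is then at
most $\E\Phi_i(\Lambda(T))$, which is at most $\Phi_i(\bar n)$ by
Lemma~\ref{lem:item}.  This proves \eqref{eq:cox}.

\section{The stationary inequality and its equality case}

We prove Theorem~\ref{thm:stationary}.  Let $\lambda$ be stationary with mean
$p$, and suppose first that $g$ satisfies \eqref{eq:A}.  Restricting the source
to $(0,T]$ does not change the depth of any repeat, and at most $N$ requests
are not repeats.  Summing \eqref{eq:cox} over items therefore gives
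$T\,\E g(D^\lambda)\le\Phi(Tp)+Ng(N)$.  Dividing by $T$ and letting
$T\to\infty$, we obtain
\begin{equation}\label{eq:stationary-A}
        \E g(D^\lambda)\le\E_pg(D)\qquad\text{under \eqref{eq:A}}.
\end{equation}

Strictness comes from capacity one, where the deficit is an exact square.  Let
\[
        \eta(t)=\int_{-\infty}^t\lambda(s)
        \exp\Bigl(-\int_s^t\card{\lambda(v)}\dd v\Bigr)\dd s .
\]
Thus $\eta_i(t)$ is the conditional probability, given $\lambda$, that the
last request before time $t$ was for $i$.

\begin{lemma}[Capacity-one deficit]\label{lem:deficit}
One has
\[
        M_1(p)-M_1^\lambda=\E\bigl[\card{\lambda(0)}\,\norm{\eta(0)-p}^2\bigr].
\]
If this quantity is zero, then almost surely
$\lambda(t)=\card{\lambda(t)}\,p$ for almost every $t$.
\end{lemma}

\begin{proof}
The process $\eta$ is bounded, locally absolutely continuous, and jointly
stationary with $\lambda$.  Almost everywhere,
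\begin{equation}\label{eq:eta}
        \eta'=\lambda-\card\lambda\,\eta,
        \qquad
        \tfrac12\bigl(\norm\eta^2\bigr)'=\lambda\cdot\eta-\card\lambda\,\norm\eta^2 .
\end{equation}
Integrate over $[0,1]$ and take expectations.  The left sides contribute zero
by stationarity, so, with all processes evaluated at time zero,
\[
        \E\bigl[\card\lambda\,\eta\bigr]=p,
        \qquad
        \E[\lambda\cdot\eta]=\E\bigl[\card\lambda\,\norm\eta^2\bigr].
\]
A request has depth one when the preceding request was for the same item.
Hence
\[
        1-M_1^\lambda=\E[\lambda\cdot\eta]
        =\norm p^2+\E\bigl[\card\lambda\,\norm{\eta-p}^2\bigr],
\]
where we used $\E\card\lambda=1$.  This is the asserted identity.

If the deficit is zero, then almost surely, for almost every $t$, either
$\lambda(t)=0$ or $\eta(t)=p$.  An absolutely continuous function has
derivative zero almost everywhere on any fixed level set.  So \eqref{eq:eta}
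gives $\lambda=\card\lambda\,p$ almost everywhere on $\{\eta=p\}$.  The same
identity is trivial where $\lambda=0$.
\end{proof}

Now let $g$ be a nonconstant concave cost, so that $w_1>0$.  Subtract
$w_1/(N-1)$ from its first increment.  The resulting cost satisfies
\eqref{eq:A}, because its value of $\alpha_1$ is $(N-2)w_1\ge\alpha_2$.
Applying \eqref{eq:stationary-A} to that cost and Lemma~\ref{lem:deficit} to
the removed part gives
\[
        \E_pg(D)-\E g(D^\lambda)
        \ge\frac{w_1}{N-1}\,\E\bigl[\card{\lambda(0)}\,\norm{\eta(0)-p}^2\bigr].
\]
Equality of the two costs thus forces $\lambda=\card\lambda\,p$.  Conversely,
if $\lambda=\card\lambda\,p$, the requested items are i.i.d.\ with law $p$ and
independent of the request times, so $D^\lambda$ has the IRM law.  This proves
Theorem~\ref{thm:stationary}.

\section{Sum-of-squares decomposition and necessity}\label{sec:squares}

In this section $g$ is an arbitrary cost.  We begin with the identity that
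accounts for the difference between \eqref{eq:A} and \eqref{eq:B}.  It is the
usual splitting of a flow on a complete graph into its gradient and cyclic
parts.

\begin{lemma}[Stars and triangles]\label{lem:hodge}
If $\card U=r\ge2$, then
\[
        X_U+Y_U=r\sum_{\substack{i<j\\ i,j\in U}}m_{ij}^2 .
\]
\end{lemma}

\begin{proof}
Expand the squares, using $m_{ji}=-m_{ij}$.  Each $m_{ij}^2$ occurs twice in
$X_U$ and $r-2$ times in $Y_U$.  For distinct $i,j,k$, the product
$m_{ij}m_{ik}$ has coefficient $2$ in $X_U$ and $-2$ in $Y_U$.  No other
products occur.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hessian}]
Let $m_i=(m_{ij})_{j\in[N]}$.  Differentiating \eqref{eq:perspective} twice
gives
\[
        \partial_a^2\Phi_i(\nu)
        =\frac1{\nu_i^3}\,(\partial_{m_i}^2\Psi_i)(\nu/\nu_i)
        =\int_0^\infty t^2e^{-\nu_it}\,(\partial_{m_i}^2R_i)(t\nu)\dd t .
\]
Apply Lemma~\ref{lem:gap}, and group the terms according to $U=V\cup\{i\}$.
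Since $m_{ii}=0$,
\begin{equation}\label{eq:item-hessian}
        \partial_a^2\Phi_i(\nu)
        =\sum_{U\ni i}\kappa_U
        \Bigl[(w_{C+1}-w_C)\Bigl(\sum_{j\in U}m_{ij}\Bigr)^2
              -w_{C+1}\sum_{j\in U}m_{ij}^2\Bigr],
\end{equation}
where $C=N-\card U+1$.  Singletons contribute zero.  Now sum over $i$.  By
Lemma~\ref{lem:hodge}, the coefficient of $\kappa_U$ is
\[
        (w_{C+1}-w_C)X_U-\frac{2w_{C+1}}r(X_U+Y_U)
        =-\Bigl(w_C-\frac{r-2}{r}\,w_{C+1}\Bigr)X_U-\frac{2w_{C+1}}r\,Y_U .
\]
Finally, $\beta_C=r(r-1)w_C$ and $\beta_{C+1}=(r-1)(r-2)w_{C+1}$, which gives
\eqref{eq:hessian}.
\end{proof}

Each of the coefficients in \eqref{eq:A} and \eqref{eq:B} can be isolated by
separating the rates into three scales.

\begin{lemma}[Isolating one capacity]\label{lem:isolate}
Fix $1\le C<N$ and put $r=N-C+1$.  Let $\nu_1=1$, let $\nu_j=\varepsilon$ for
$2\le j\le r$, and let $\nu_j=1/\varepsilon$ for $j>r$.  Let $a$ be the
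indicator vector of $\{2,\ldots,r\}$.  Then, as $\varepsilon\downarrow0$,
\[
        \partial_a^2\Phi_1(\nu)\to-2(N-C)(\alpha_C-\alpha_{C+1}),
        \qquad
        \partial_a^2\Phi(\nu)\to-2(\beta_C-\beta_{C+1}).
\]
\end{lemma}

\begin{proof}
We examine the terms of \eqref{eq:item-hessian} and \eqref{eq:hessian}.  If
$U$ contains an index larger than $r$, then $\kappa_U\le2\varepsilon^3$ and all
$\card{m_{ij}}\le1/\varepsilon$, so the term tends to zero.  If
$U\subseteq\{2,\ldots,r\}$, then $m_{ij}=0$ for $i,j\in U$.  If
$1\in U\subsetneq[r]$, then $\card{m_{ij}}\le1$ on $U$ and
\[
        \kappa_U\le\int_0^\infty t^2e^{-t}\,\varepsilon t\dd t=6\varepsilon .
\]
Only $U=[r]$ remains, and $\kappa_{[r]}\to2$ by dominated convergence.  On this
set, $m_{1j}=1$ and $m_{jk}=0$ for $j,k\ge2$.  Hence $X_U=r(r-1)$ and $Y_U=0$,
which gives the second limit.  For $i=1$, the bracket in
\eqref{eq:item-hessian} is
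\[
        (w_{C+1}-w_C)(r-1)^2-w_{C+1}(r-1)=-(r-1)(\alpha_C-\alpha_{C+1}),
\]
which gives the first.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:concave}]
By homogeneity and continuity, $\Phi$ is concave on $\Delta_N$ if and only if
it is concave on $(0,\infty)^N$.  Under \eqref{eq:B}, every coefficient in
\eqref{eq:hessian} is nonnegative, so $\Phi$ is concave.  Conversely, if $\Phi$
is concave, Lemma~\ref{lem:isolate} gives $\beta_C\ge\beta_{C+1}$ for every
$1\le C<N$.
\end{proof}

\begin{proof}[Proof of the converse in Theorem~\ref{thm:cox}]
Let the intensity be constant in time and equal to a random vector $\nu$ taking
two values in $(0,\infty)^N$.  The left side of \eqref{eq:cox} is then
$T\,\E\Phi_i(\nu)+O(1)$, and the right side is $T\,\Phi_i(\E\nu)$.  Letting
$T\to\infty$ shows that each $\Phi_i$ is concave.  Lemma~\ref{lem:isolate} now
gives $\alpha_C\ge\alpha_{C+1}$ for every $1\le C<N$.
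\end{proof}

\section{Consequences for arbitrary request sequences}

Some randomness in the source is needed for the IRM to be extremal: strict
alternation between two items costs twice as much as independent sampling.  For
concave costs, this is the largest possible ratio.  Randomly subsampling a
sequence brings the ratio down towards one.

\begin{theorem}[Arbitrary and subsampled sequences]\label{thm:traces}
Let $g$ be a concave cost.  Fix any finite request sequence, with count vector
$n$, and retain each request independently with probability $s\in(0,1]$.  The
expected total cost of the repeats in the retained sequence is at most
\[
        \min\Bigl\{2,\ \frac1s\log\frac1{1-s}\Bigr\}\,\Phi(sn),
\]
where the minimum is $2$ when $s=1$.  No factor smaller than $2/(2-s)$ is valid
for all sequences.
\end{theorem}

Here $\Phi(sn)$ is the stationary IRM cost of $s\card n$ requests with
popularity vector $n/\card n$.  The upper and lower factors agree at $s=1$, and
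both are $1+s/2+O(s^2)$ as $s\downarrow0$.  For linear $g$, the factor $2$ also
follows from the pairwise analysis of Bentley and McGeoch
\cite{BentleyMcGeoch1985}.

\begin{proof}
First let $s=1$, and fix $i$ with $n_i\ge1$.  For
$S\subseteq[N]\setminus\{i\}$, the number $\Psi_i(\one_S)$ is the IRM cost of a
request among $\card S+1$ equally popular items.  The depth in that model is
uniform.  Since $g$ is concave and $g(1)=0$,
\[
        \Psi_i(\one_S)=\frac{g(1)+\cdots+g(\card S+1)}{\card S+1}
        \ge\frac12\,g(\card S+1).
\]
Let $S_1,\ldots,S_{n_i-1}$ be the sets of items occurring between consecutive
requests for $i$, and put $S_{n_i}=\varnothing$.  Then $\sum_l\one_{S_l}\le n$
coordinatewise.  By Lemma~\ref{lem:item},
\[
        \sum_lg(\card{S_l}+1)\le2\sum_l\Psi_i(\one_{S_l})
        \le2n_i\Psi_i(n/n_i)=2\Phi_i(n).
\]
Summing over $i$ proves the case $s=1$.  For general $s$, apply this bound to
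the retained sequence and use the concavity of $\Phi$.  This gives $2\Phi(sn)$.

For $s<1$, put $\ell=-\log(1-s)$.  During the time interval $(t-1,t]$, give
intensity $\ell$ to the $t$th item of the sequence and intensity zero to all
other items.  Each interval is nonempty independently with probability $s$.
Additional requests within an interval have depth one, cost nothing, and change
no other depth.  This Poisson source therefore has the same expected cost as
the retained sequence.  Theorem~\ref{thm:cox} bounds that cost by
$\Phi(\ell n)=(\ell/s)\Phi(sn)$.

For the lower bound, take $N=2$, $g(2)=1$, and an alternating sequence of
length $2k$.  Successive retained requests differ when their distance is odd,
and a geometric distance is odd with probability $1/(2-s)$.  The expected cost
is thus $(1+o(1))\,2ks/(2-s)$ as $k\to\infty$, whereas $\Phi(sn)=ks$.
\end{proof}

\section{Why the comparisons are second order, not first order}\label{sec:not-first}

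A single miss probability corresponds to a step cost, which is not concave when
$C\ge2$.  For such costs the comparison with the IRM can fail by an unbounded
factor.

Consider a cyclic scan with a uniformly random phase.  The items become active
one at a time in cyclic order, each with intensity one for a slot of length
$\ell=2\log N$.  This is a stationary Cox source whose mean is the uniform
vector $u$.  If a slot and its $N-1$ predecessors are all nonempty, the first
request in that slot has depth $N$.  Hence
\begin{equation}\label{eq:scan}
        M_{N-1}^\lambda\ge\frac{(1-e^{-\ell})^N}{\ell}\ge\frac{1-1/N}{2\log N},
        \qquad\text{whereas}\qquad M_{N-1}(u)=\frac1N .
\end{equation}

\begin{remark}[Static and dynamic conditions differ]
The cost $g(d)=1/(N-d+1)-1/N$ has $\beta_C=1$ for all $C<N$, so it satisfies
\eqref{eq:B}.  Its IRM expectation at $u$ is at most $(\log N)/N$.  By
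\eqref{eq:scan}, its expectation under the scan is at least
$(1-1/N)^2/(2\log N)$.  Thus, for large $N$, \eqref{eq:A} cannot be replaced by
\eqref{eq:B} in \eqref{eq:stationary-A}.  In particular, at fixed $N$ the
dynamic inequality is not a formal consequence of concavity in $p$.
\end{remark}

For majorization, the failure of step costs is Hildebrand's theorem.  We do not
claim that Schur-concavity alone forces $g$ to be concave.  Among power costs,
however, the boundary is exactly the one given by Corollary~\ref{cor:FH}.

\begin{proposition}[Power costs]\label{prop:power}
Let $\alpha>0$.  Then $\E_pD^\alpha$ is Schur-concave on $\Delta_N$ for every
$N$ if and only if $\alpha\le1$.
\end{proposition}

\begin{proof}
For $\alpha\le1$, apply Corollary~\ref{cor:FH}.  Let $\alpha>1$ and
$g(d)=d^\alpha-1$.  Take two special items with rates $x,y>0$, together with $n$
ordinary items of rate $1/n$ each.  Let $K_{x,n}$ be the number of ordinary
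items ahead of the item of rate $x$ in the stationary list.  By memorylessness,
for $j\le n$,
\begin{equation}\label{eq:geometric}
        \Pp(K_{x,n}\ge j)=\prod_{l=0}^{j-1}\frac{1-l/n}{1-l/n+x}\le(1+x)^{-j},
\end{equation}
and the product tends to $(1+x)^{-j}$ as $n\to\infty$.

The $j$th ordinary item in the list has depth $j+2$, except with probability at
most $(1+x)^{-j}+(1+y)^{-j}$.  For fixed $x$ and $y$, the ordinary items
therefore contribute
\[
        \frac1n\sum_{j=1}^ng(j+2)+O(1/n)
\]
to $\Phi$.  The main term does not depend on $x$ or $y$.

The item of rate $x$ contributes between $x\,\E g(1+K_{x,n})$ and
$x\,\E g(2+K_{x,n})$.  By \eqref{eq:geometric} and dominated convergence, as
$n\to\infty$ we may replace $K_{x,n}$ by a geometric variable $K_x$ with
$\Pp(K_x\ge j)=(1+x)^{-j}$.  As $x\downarrow0$, the variable $xK_x$ converges
to a standard exponential variable with all moments.  Both limiting bounds are
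therefore $(\Gamma(\alpha+1)+o(1))\,x^{1-\alpha}$.

Now compare $(x,y)=(\delta,3\delta)$ with $(x,y)=(2\delta,2\delta)$.  The two
rate vectors have the same sum, and the first majorizes the second.  Strict
convexity of $x^{1-\alpha}$ gives $1+3^{1-\alpha}>2\cdot2^{1-\alpha}$.
Choosing first $\delta$ small and then $n$ large, we find that the first vector
has strictly larger cost.
\end{proof}

\section{Further directions}

For fixed $N$, condition \eqref{eq:A} is necessary and sufficient for the
itemwise inequality \eqref{eq:cox}.  For the stationary inequality summed over
items, we know only that \eqref{eq:A} is sufficient and that \eqref{eq:B} is
necessary but not always sufficient.  The exact factor in
Theorem~\ref{thm:traces} is also open for $0<s<1$; the natural candidate is
$2/(2-s)$.

Two broader questions remain.  Does the inequality of
Theorem~\ref{thm:stationary} hold when the requests themselves form a
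reversible Markov chain with nonnegative spectrum?  And is the stationary cost
of the transposition rule Schur-concave for concave costs?  Our argument relies
on the fact that an LRU depth is determined by a single gap between requests,
which is not true of transposition.

\appendix

\section{Bursty request streams}

Theorem~\ref{thm:cox} remains valid when each item has additional burstiness of
its own.  Let $\xi_1,\ldots,\xi_N$ be independent stationary simple point
processes of rate one, independent of $\lambda$, such that
\begin{equation}\label{eq:void}
        \Pp\bigl(\xi_j\text{ has no point in }(0,x]\bigr)\ge e^{-x},
        \qquad x>0 .
\end{equation}
Renewal processes with decreasing hazard rate are examples.  For each point $y$
of $\xi_j$ in $(0,\Lambda_j(T)]$, let item $j$ be requested at time
$\min\{t:\Lambda_j(t)\ge y\}$.  A Cox source is the case in which every $\xi_j$
is Poisson.

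\begin{proposition}\label{prop:bursty}
Under \eqref{eq:A} and \eqref{eq:void}, inequality \eqref{eq:cox} holds for
this source.
\end{proposition}

\begin{proof}
Condition on $\lambda$, and use the notation of Section~\ref{sec:straighten}.
Let $F$ be the law of the gap following a typical point of $\xi_i$.  By the
refined Campbell formula, pairs $y<y+x$ of consecutive points of $\xi_i$ have
intensity $\dd y\,F(\mathrm dx)$.  The other items appear in the corresponding
gap independently.  By \eqref{eq:void}, item $j$ does so with probability at
most $1-e^{-(\gamma_j(y+x)-\gamma_j(y))}$.  Since $g$ is nondecreasing,
\eqref{eq:jensen} bounds the conditional expected cost by
\[
        L\int_0^\infty h(x)\,F(\mathrm dx),\qquad h(x)=R_i(xn/L).
\]
The Palm--Khinchin equation \cite[Section~3.4]{DaleyVereJones2003} and
\eqref{eq:void} give, for $v>0$,
\[
        \int_0^\infty\min(x,v)\,F(\mathrm dx)
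        =\Pp\bigl(\xi_i\text{ has a point in }(0,v]\bigr)
        \le1-e^{-v}=\int_0^\infty\min(x,v)\,e^{-x}\dd x .
\]
The function $h$ is smooth, bounded, nondecreasing and concave, with $h(0)=0$.
Hence $h(x)=\int_0^\infty\min(x,v)\,(-h''(v))\dd v$, and therefore
\[
        L\int_0^\infty h(x)\,F(\mathrm dx)
        \le L\int_0^\infty h(x)e^{-x}\dd x=\Phi_i(n).
\]
Averaging over $\lambda$ and using the concavity of $\Phi_i$ completes the
proof.
\end{proof}

\end{document}
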